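# Nearly Tight Reward Guarantees for State Abstraction in Multiclass Admission Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much reward is lost when admission to a multiclass queue is controlled through $M$ abstract states. The queue has $N$ servers, no buffer, $K$ classes with exponential service times, and time-varying Poisson arrivals, $\Lambda$ of them in expectation. The aggregation of states may depend on time. We prove that the worst-case fraction of the optimal reward lost by the best abstraction is $\min\{1/\sqrt N,\,1/\log M\}$, up to factors polylogarithmic in $N$, $K$ and $\Lambda$, provided that $\log M$ is at most a small constant times $N$. The upper bound holds for arbitrary service rates. Its second term is attained by an abstract Markov Decision Process (MDP) that can be solved without solving the original one. The matching lower bound applies to every abstraction, and uses widely separated service rates. For service rates in $[1,2]$ we prove the weaker lower bound $\Omega((\log M)^{-26})$, which still rules out abstractions of polynomial size.

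## Introduction

An overloaded service system must decide which tasks deserve a server. If tasks have different service rates, the right decision depends on how many tasks of each class are already in service. The number of such combinations is exponential when there are many classes and servers.

Rigter et al. (2022), motivated by the review of suspicious financial transactions, address this difficulty with *state abstraction*. They cluster the combinations and run value iteration on the clusters. In their experiments on a small synthetic domain, a few dozen clusters are nearly optimal. They leave open what reward can be guaranteed for a given number of abstract states.

Two guarantees follow from existing work. A policy that ignores the state loses a fraction $\tilde O(1/\sqrt N)$ of the optimal reward, and a policy that uses the full state loses nothing. Taking the better of the two achieves loss $\varepsilon$ with $\exp(\tilde O(1/\varepsilon^2))$ states. Throughout, a tilde hides factors polylogarithmic in $N$, $K$, $\Lambda$ and $1/\varepsilon$. We show that the correct worst-case number is $\exp(\tilde\Theta(1/\varepsilon))$ when the aggregation may depend on time.

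We make three contributions:

1. We give an explicit abstract MDP with $\exp(\tilde O(1/\varepsilon))$ states whose policy loses at most $\varepsilon$, for any service rates. Its state space is fixed, but the map from ground states to abstract states changes over time.
2. We prove that, on some instance, every abstraction with $M$ states loses $\Omega(\min\{1/\sqrt N,1/\log M\})$, provided that $N\ge C\log M$. So in the worst case, $e^{\sqrt N}$ abstract states are hardly more useful than one. The instance has widely separated service rates.
3. We prove that $\exp(\Omega(\varepsilon^{-1/26}))$ states can be necessary even when all service rates lie in $[1,2]$.

## Related Work

Li, Walsh and Littman (2006) give a general framework for state abstraction. Abel, Hershkowitz and Littman (2016) bound the loss in terms of the difference between the optimal $Q$-values of aggregated states. This does not say how many states are needed, and aggregating by optimal $Q$-values requires the exact solution. Rigter et al. (2022) therefore cluster by a stationary solution or by mean order statistics, without a guarantee.

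Levi and Radovanović (2010) show that state-independent admission is asymptotically optimal in large stationary loss systems. Feng, Niazadeh and Saberi (2024) obtain loss $O(\sqrt{\log N/N})$ with time-varying arrivals. Aminian, Niazadeh and Nuti (2026) report a companion result that removes the logarithm for inhomogeneous Poisson arrivals. These guarantees are relative to a linear programming relaxation. We compare directly with the optimal policy, which lets us go below $1/\sqrt N$.

Balseiro, Ma and Zhang (2023) show that two prices improve on the order $1/\sqrt N$ in stationary systems, under regularity conditions. In our terms, two abstract states suffice there. In contrast, we show that time-varying instances can require $\exp(\Omega(\sqrt N))$ states for such an improvement. Gamarnik, Tsitsiklis and Zubeldia (2018) and Xu and Zhong (2019) study memory requirements in other queueing problems.

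Akchen, Bozkurt and Lin (2026) compress a different queueing MDP by rounding its parameters to a grid. In our problem, a geometric grid of service rates would grow with the ratio of the extreme rates, so we round by rank instead. This idea comes from bin packing (Fernandez de la Vega and Lueker 1981). Our rounding schedule is the merge-and-prune schedule for relative-error quantiles (Zhang and Wang 2007; see also Cormode et al. 2020). The new steps are to analyse it under random departures that feed back into admissions, and to turn it into an abstract MDP. Our main lower bound embeds a form of the index problem from one-way communication (Kremer, Nisan and Ron 1999).

## Problem Formulation

We use the continuous-time model of Rigter et al. (2022).

**Problem 1.** A queue with $N$ servers and no buffer starts empty and runs until time $T$. Tasks of class $k\in\{1,\dots,K\}$ arrive as a Poisson process with bounded rate $\Lambda_k(t)$. Each has a price $p\ge0$, drawn from a distribution $F_k$ with finite mean, and an exponential service time with rate $\mu_k>0$. All of these are independent. The decision-maker sees the class and price of an arrival, and may accept it if a server is free. The goal is to maximise the expected total price of the tasks completed by time $T$.

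Equivalently, acceptance at time $t$ earns the reward $r=p\,(1-e^{-\mu_k(T-t)})$. We write $\Lambda=\sum_k\int_0^T\Lambda_k(t)\,dt$.

The *ground states* are the vectors $\mathbf n\in\mathbb Z_{\ge0}^K$ with $|\mathbf n|=\sum_k n_k\le N$. Let $V(\mathbf n,t)$ be the optimal value function, and assume $V^*=V(\mathbf 0,0)>0$. An optimal policy accepts when $r$ is at least the *opportunity cost* $V(\mathbf n,t)-V(\mathbf n+\mathbf e_k,t)$. We write $V^\pi$ for the expected reward of a policy $\pi$.

**Definition 1.** An *$M$-state policy* fixes in advance $M$ measurable rules $\alpha_1,\dots,\alpha_M$, where $\alpha_i(t,k,p)\in[0,1]$. Its abstract state $\sigma_t\in\{1,\dots,M\}$ is a predictable process: it may depend on everything before time $t$ and on private randomness. If a server is free, an arrival $(k,p)$ at time $t$ is accepted with probability $\alpha_{\sigma_t}(t,k,p)$. For a given instance,
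$$\operatorname{loss}(M)=\inf\{1-V^\pi/V^*:\ \pi\text{ is an }M\text{-state policy}\}.$$

The policies of Rigter et al. have $\sigma_t=\psi(\mathbf n_{t-})$ for a fixed aggregation function $\psi$. Ours have $\sigma_t=\psi_t(\mathbf n_{t-})$. The lower bounds cover all of Definition 1, including randomised abstractions and controllers with $M$ memory states.

## Approximation via Sparse Abstraction

### Sparse Abstract MDP

Write $\mathbf m\succeq\mathbf n$ if $|\mathbf m|=|\mathbf n|$ and the tasks can be paired so that each task of $\mathbf m$ has a service rate no greater than its partner's. Thus $\mathbf m$ is a pessimistic relabelling of $\mathbf n$. For $q\ge1$, let $\mathcal S_q$ be the set of ground states with at most $q$ nonzero coordinates. Then
$$|\mathcal S_q|\le (KN+1)^q.$$

The *Sparse Abstract MDP* has state space $\mathcal S_q$. Tasks complete at the rates of their current labels. At each arrival, the controller accepts or rejects as in Problem 1, with the same reward $r$. It then replaces the resulting state $\mathbf n$ by a state $\mathbf m\in\mathcal S_q$ of its choice with $\mathbf m\succeq\mathbf n$. Such a state exists, because every task can be given the slowest label.

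Let $W$ be the optimal value function of this MDP. Define
$$U(\mathbf n,t)=\max\{W(\mathbf m,t):\ \mathbf m\in\mathcal S_q,\ \mathbf m\succeq\mathbf n\},\tag{1}$$
with $U(\mathbf n,t)=-\infty$ if $|\mathbf n|>N$. Suppressing $t$, the Bellman equation is
$$-\partial_tW(\mathbf m)=\sum_k m_k\mu_k\big[W(\mathbf m-\mathbf e_k)-W(\mathbf m)\big]+\sum_k\Lambda_k\Big[\mathbb E\max\{U(\mathbf m),\,r+U(\mathbf m+\mathbf e_k)\}-W(\mathbf m)\Big],\tag{2}$$
with $W(\cdot,T)=0$. As for any finite-state MDP with bounded rates, it has a unique Lipschitz solution, which is the optimal value over all randomised, history-dependent policies.

### Solution Algorithm

> **Algorithm 1: Value iteration with sparse abstraction**
>
> 1. Solve Eq. 2 on $\mathcal S_q$, backwards from $T$.
> 2. Let $\psi_t(\mathbf n)$ be a maximiser in Eq. 1, with ties broken in a fixed order.
> 3. In ground state $\mathbf n$ at time $t$, set $\mathbf m=\psi_t(\mathbf n)$. Accept an arrival $(k,p)$ exactly when
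> $$p\ \ge\ \frac{W(\mathbf m,t)-U(\mathbf m+\mathbf e_k,t)}{1-e^{-\mu_k(T-t)}}.$$

The result is an $|\mathcal S_q|$-state threshold policy, which we call $\hat\pi$. Given the functions $x\mapsto\mathbb E(p-x)_+$, one evaluation of Eq. 2 takes a number of operations polynomial in $|\mathcal S_q|$, $K$ and $N$. The ground states are never enumerated.

Relabelling is only a planning device, and the real tasks keep their true rates. The first result shows that this discrepancy can only help. All proofs appear after the references.

**Proposition 1.** *For every instance and every $q\ge1$, $V^{\hat\pi}\ge W(\mathbf 0,0)$.*

### Approximation Error

The main step is to show that about $1/\varepsilon$ labels at a time are enough.

**Proposition 2.** *For any instance and any $\varepsilon\in(0,1)$, set*
$$h=\Big\lceil\log_2\frac{6(\Lambda+1)^2}{\varepsilon}\Big\rceil,\qquad b=\Big\lceil\frac{16h}{\varepsilon}\Big\rceil,\qquad q=h\,b\,\lceil\log_2(N+1)\rceil .$$
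*Then $W(\mathbf 0,0)\ge(1-\varepsilon)V^*$.*

The value of $q$ does not depend on the number of classes, the service rates or the prices. The difficulty is that relabelling is irreversible in the abstract MDP, so errors can accumulate. The proof relabels each task at most $h$ times, and charges the extra occupancy to slower tasks that are already in service.

Propositions 1 and 2 give the second term of the following guarantee. The first term is the known bound for state-independent admission.

**Proposition 3 (Reward guarantee).** *There is an absolute constant $C$ such that, for every instance and every $M\ge2$,*
$$\operatorname{loss}(M)\le\min\left\{\frac{1+\sqrt{\ln N}}{\sqrt N},\ \frac{C\ln^4\!\big(2KN(\Lambda+1)\big)}{\ln M}\right\}.$$
*The first bound needs only one abstract state. The second is attained by Algorithm 1 whenever it is less than 1.*

## Limits of State Abstraction

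### A Matching Lower Bound

**Proposition 4.** *There are absolute constants $c,C>0$ with the following property. For every $M\ge2$ and $N\ge C\ln M$, there is an instance with $N$ servers, $K\le N$ and $\Lambda\le N^2$ on which*
$$\operatorname{loss}(M)\ge c\,\min\left\{\frac1{\sqrt N},\ \frac1{\ln M}\right\}.$$

The instance uses random fluctuations in demand to create many independent shortages in the future release of servers. Tasks that could fill these shortages then arrive together. A good rule must know which shortages exist, and no list of $M$ rules fits the likely patterns.

For large $N$, Propositions 3 and 4 give the following worst-case loss over instances with $K,\Lambda\le N^2$, up to powers of $\log N$. The last row holds because there are at most $(K+1)^N$ ground states.

| Size of the abstraction | Worst-case loss |
|---|---|
| $\ln M\le\sqrt N$ | $1/\sqrt N$ |
| $\sqrt N\le\ln M\le N/C$ | $1/\ln M$ |
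| $\ln M\ge N\ln(K+1)$ | $0$ |

### Comparable Service Rates

Proposition 4 uses very different time scales. When all rates are comparable, one might hope that a few workload statistics give an abstraction of polynomial size. This is also false.

**Proposition 5.** *There are absolute constants $c,C>0$ with the following property. For every $M\ge2$, there is an instance with all service rates in $[1,2]$ and $N,K,\Lambda\le C\ln M$ on which $\operatorname{loss}(M)\ge c\,(\ln M)^{-26}$.*

We have not optimised the exponent. The proof finds exponentially many states that have the same occupancy and total service rate, but pairwise different opportunity costs.

Rigter et al. assume Lipschitz arrival rates and price densities, whereas our instances use step functions and some fixed prices. Both lower bounds also hold under their assumptions. Replace each step by a steep ramp, and add a small independent noise to each price. The arrival sequences can be coupled to agree with probability arbitrarily close to one. An $M$-state policy can simulate the noise privately. Hence $\operatorname{loss}(M)$ falls by an arbitrarily small amount at most.

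## Conclusion

We have determined the worst-case trade-off between reward and the number of abstract states, up to logarithmic factors, when the aggregation may depend on time. For a time-independent aggregation, our bounds match when $\ln M\le\sqrt N$. Whether such an aggregation can attain loss $\tilde O(1/\log M)$ for larger $M$ remains open, as does the correct exponent for comparable service rates. Our lower bounds concern the number of abstract states, and do not rule out other compact representations of a policy.

## References

- Abel, D.; Hershkowitz, D.; and Littman, M. 2016. Near optimal behavior via approximate state abstraction. *ICML*.
- Akchen, Y.-C.; Bozkurt, S. A.; and Lin, C.-A. 2026. Recommending services to congestion-averse customers: Near-optimal and constant-factor approximation algorithms. arXiv:2609.30812.
- Aminian, M. R.; Niazadeh, R.; and Nuti, P. 2026. Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation. arXiv:2603.21532.
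- Balseiro, S. R.; Ma, W.; and Zhang, W. 2023. Dynamic pricing for reusable resources: The power of two prices. arXiv:2308.13822.
- Cormode, G.; Karnin, Z.; Liberty, E.; Thaler, J.; and Veselý, P. 2020. Relative error streaming quantiles. arXiv:2004.01668.
- Feng, Y.; Niazadeh, R.; and Saberi, A. 2024. Near-optimal Bayesian online assortment of reusable resources. *Operations Research*. doi:10.1287/opre.2020.0687.
- Fernandez de la Vega, W.; and Lueker, G. S. 1981. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica* 1.
- Gamarnik, D.; Tsitsiklis, J. N.; and Zubeldia, M. 2018. A lower bound on the queueing delay in resource constrained load balancing. arXiv:1807.02882.
- Kremer, I.; Nisan, N.; and Ron, D. 1999. On randomized one-round communication complexity. *Computational Complexity* 8.
- Levi, R.; and Radovanović, A. 2010. Provably near-optimal LP-based policies for revenue management in systems with reusable resources. *Operations Research* 58.
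- Li, L.; Walsh, T. J.; and Littman, M. L. 2006. Towards a unified theory of state abstraction for MDPs. *ISAIM*.
- Rigter, M.; Dervovic, D.; Hassanzadeh, P.; Long, J.; Zehtabi, P.; and Magazzeni, D. 2022. Optimal admission control for multiclass queues with time-varying arrival rates via state abstraction. arXiv:2203.08019.
- Xu, K.; and Zhong, Y. 2019. Information and memory in dynamic resource allocation. arXiv:1904.08365.
- Zhang, Q.; and Wang, W. 2007. An efficient algorithm for approximate biased quantile computation in data streams. *CIKM*.

---

## Proof of Proposition 1

First, $W(\mathbf m-\mathbf e_j,t)\ge W(\mathbf m,t)$ whenever $m_j\ge1$. A controller starting from $\mathbf m-\mathbf e_j$ can imitate any policy for $\mathbf m$ by simulating the missing task, and its own state stays in $\mathcal S_q$.

The functions $W(\mathbf m,\cdot)$ and $U(\mathbf n,\cdot)$ are Lipschitz. So at almost every $t$ they are all differentiable and Eq. 2 holds. Fix such a $t$ and a ground state $\mathbf n$, and put $\mathbf m=\psi_t(\mathbf n)$. Since $\succeq$ is reflexive and transitive,
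$$U(\mathbf n)=U(\mathbf m)=W(\mathbf m).$$
We compare each term of Eq. 2 with its ground counterpart.

*Time.* The function $U(\mathbf n,\cdot)-W(\mathbf m,\cdot)$ is nonnegative and vanishes at $t$. Hence $\partial_tU(\mathbf n)=\partial_tW(\mathbf m)$.

*Completions.* Suppose a class $k$ task of $\mathbf n$ is paired with a class $j$ task of $\mathbf m$. Then $\mu_k\ge\mu_j$ and $\mathbf m-\mathbf e_j\succeq\mathbf n-\mathbf e_k$. By the first paragraph,
$$\mu_k\big[U(\mathbf n-\mathbf e_k)-U(\mathbf n)\big]\ \ge\ \mu_j\big[W(\mathbf m-\mathbf e_j)-W(\mathbf m)\big].$$

*Arrivals.* If $|\mathbf n|=N$, the arrival term vanishes and $\hat\pi$ rejects. Otherwise $U(\mathbf n+\mathbf e_k)\ge U(\mathbf m+\mathbf e_k)$, so the arrival bracket in Eq. 2 is
$$\mathbb E\big(r+U(\mathbf m+\mathbf e_k)-W(\mathbf m)\big)_+\ \le\ \mathbb E\big[\mathbf 1\{\hat\pi\text{ accepts}\}\,\big(r+U(\mathbf n+\mathbf e_k)-U(\mathbf n)\big)\big].$$

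Together, these show that $U(\mathbf n_t,t)$ plus the accumulated reward has nonnegative drift under $\hat\pi$ in the ground system. Since $U(\cdot,T)=0$, Dynkin's formula gives $V^{\hat\pi}\ge U(\mathbf 0,0)=W(\mathbf 0,0)$. $\square$

## Proof of Proposition 2

If $N\le q$, every ground state lies in $\mathcal S_q$ and no relabelling is needed. So assume $N>q\ge16h^2/\varepsilon$, and put $H=2^h$. We construct a policy for the Sparse Abstract MDP that earns at least $(1-\varepsilon)V^*$.

We use the following *grouping* operation on a finite set of tasks. Sort the tasks from slowest to fastest label, breaking ties by arrival order. Cut the list into $b$ groups of size 1, then $b$ groups of size 2, then $b$ groups of size 4, and so on. The last group may be incomplete. Give each task the label of the first task in its group.

**Lemma 1.** *Grouping at most $N$ tasks leaves at most $b\lceil\log_2(N+1)\rceil$ labels. For any number of tasks, the old rates $\nu_i$ and new rates $\nu_i'\le\nu_i$ satisfy*
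$$\sum_ie^{-\nu_i's}\le\Big(1+\frac1b\Big)\sum_ie^{-\nu_is}\qquad\text{for all }s>0.$$

*Proof.* The groups of the first $j$ sizes hold $b(2^j-1)$ tasks, which gives the first claim.

Fix $x>0$. The tasks with $\nu_i\le x$ form a prefix of the list. The tasks with $\nu_i'\le x$ form the groups that meet this prefix. If the last such group has nominal size $2^j$, it adds at most $2^j-1$ tasks to a prefix of length at least $b(2^j-1)$. Hence
$$\#\{i:\nu_i'\le x\}\le(1+1/b)\,\#\{i:\nu_i\le x\}.$$
Multiply by $se^{-xs}$ and integrate over $x>0$. $\square$

### The Coupled Systems

Give the $i$th arrival, at time $t_i$, an independent unit-rate Poisson process $\Pi_i$ on $(t_i,\infty)\times(0,\max_k\mu_k]$. The task completes at the first point $(s,y)$ of $\Pi_i$ for which $y$ is at most its current rate. A controller may observe all these processes up to the present. This amounts to private randomisation, since each task still completes at the rate of its label.

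Simulate the optimal ground policy with the true rates, placing each accepted task on the free server of lowest index. Let $N_0=\lceil(1-\varepsilon/2)N\rceil$, and fix the $N_0$ servers with the largest expected rewards. Call a task *selected* if it is placed on one of these. The selected tasks have expected total reward at least $(1-\varepsilon/2)V^*$.

For $0\le\ell\le h$, split the arrival indices $1,\dots,H$ into consecutive *blocks of level $\ell$*, each of length $2^\ell$. A block *closes* just after the decision on its last arrival.

Define *system $\ell$* to have unlimited capacity and to admit exactly the selected tasks among the first $H$ arrivals. Whenever a block of level $1,\dots,\ell$ closes, the system applies grouping to that block's tasks that are still in service. If several blocks close together, lower levels go first. System 0 never relabels, so it never holds more than $N_0$ tasks.

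### Bounding the Extra Occupancy

Condition on the entire sequence of arrival times, classes and prices. Fix an arrival time $t$ among the first $H$. Let $Y_\ell$ be the number of tasks in system $\ell$ just before $t$. We claim that, for $1\le\ell\le h$,
$$\Pr\big(Y_\ell>(1+4/b)\,Y_{\ell-1}+2h\big)\le e^{-2h}.\tag{3}$$

Systems $\ell-1$ and $\ell$ treat a block of level $\ell$ identically until it closes. At that moment system $\ell$ performs one more grouping. Neither system relabels the block afterwards.

Let $B_1,B_2,\dots$ be the blocks of level $\ell$ that close before $t$. Let $\mathcal F_j$ be generated by the whole processes $\Pi_i$ of the blocks preceding $B_j$, and by those of $B_j$ up to its closing time. These $\sigma$-fields increase with $j$. Moreover, $\mathcal F_j$ determines which tasks of $B_j$ are in service when it closes, and their rates $\nu_i$ and $\nu_i'$ in systems $\ell-1$ and $\ell$.

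For each such task, let $I_i$ indicate that it is present just before $t$ in system $\ell-1$. Let $J_i$ indicate that it is present in system $\ell$ but not in system $\ell-1$. Given $\mathcal F_j$, the pairs $(I_i,J_i)$ are independent, $I_iJ_i=0$, and
$$\mathbb E[I_i\mid\mathcal F_j]=e^{-\nu_is},\qquad \mathbb E[J_i\mid\mathcal F_j]=e^{-\nu_i's}-e^{-\nu_is},$$
where $s$ is the time from the closing of $B_j$ to $t$.

Put $Z_j=\sum_i(J_i-4I_i/b)$. We have $e-1\le2$ and $1-e^{-4/b}\ge2/b$. So Lemma 1 gives
$$\mathbb E[e^{Z_j}\mid\mathcal F_j]\le\exp\Big(2\sum_i\big(e^{-\nu_i's}-e^{-\nu_is}\big)-\frac2b\sum_ie^{-\nu_is}\Big)\le1 .$$
Each $Z_j$ is measurable with respect to the next $\sigma$-field, so $\mathbb E\exp(\sum_jZ_j)\le1$. Also $Y_\ell-(1+4/b)Y_{\ell-1}\le\sum_jZ_j$. Markov's inequality now proves Eq. 3.

Take a union bound over the $h$ levels and the first $H$ arrivals. The total failure probability is at most $hHe^{-2h}\le1/H$, since $h(4/e^2)^h\le1$. If no failure occurs, then just before each of these arrivals,
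$$Y_h\le(1+4/b)^h(N_0+2h^2)\le e^{\varepsilon/4}(1-\varepsilon/4)N<N.\tag{4}$$
Here we used $1+2h^2\le\varepsilon N/4$.

### The Abstract Policy

Follow system $h$ until it would exceed $N$ tasks, or until $H$ arrivals have been handled. From then on, reject everything and do not relabel.

After arrival $i\le H$, the indices $1,\dots,i$ are the union of at most $h$ maximal closed blocks. Each is a single index, or was grouped when it closed and has not been relabelled since. By Lemma 1, at most $q$ labels are in use. So this is a valid policy for the Sparse Abstract MDP.

Let $A$ be the number of arrivals, and let $R$ be the expected total reward of all arrivals. Given any arrival sequence with $A\le H$, Eq. 4 shows that the policy admits every selected task with probability at least $1-1/H$. Sequences with $A>H$ contribute
$$\frac R\Lambda\,\mathbb E\big[A\mathbf 1\{A>H\}\big]=R\Pr(A\ge H)\le \frac{R\Lambda}H$$
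to $R$. Therefore
$$W(\mathbf 0,0)\ge(1-\varepsilon/2)V^*-R(\Lambda+1)/H .$$

Finally, consider the ground policy that marks each arrival with probability $1/(\Lambda+1)$ and accepts only the first marked one. It earns at least $R/(e(\Lambda+1))$. Hence
$$R(\Lambda+1)/H\le e(\Lambda+1)^2V^*/H\le\varepsilon V^*/2.\qquad\square$$

## Proof of Proposition 3

The first bound follows from the standard thinning argument, as in Feng, Niazadeh and Saberi (2024). Let $\bar\alpha(t,k,p)$ be the unconditional probability that the optimal policy would accept $(k,p)$ at time $t$. Use the single rule $(1-\delta)\bar\alpha$, where $\delta=\sqrt{\ln N/N}$.

With unlimited capacity, this rule would earn $(1-\delta)V^*$. Its occupancy at any time would be Poisson with mean at most $(1-\delta)N$. By the Chernoff bound, an arrival in the real system is blocked with probability at most $e^{-\delta^2N/2}=N^{-1/2}$. The loss is therefore at most $\delta+N^{-1/2}$.

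For the second bound, put $G=\ln(2KN(\Lambda+1))$ and $\varepsilon=CG^4/\ln M$, with $C$ large. We may assume $\varepsilon<1$.

If $\varepsilon<1/N$, then $M\ge(K+1)^N$, and Algorithm 1 with $q=N$ is optimal. Otherwise, the parameters of Proposition 2 satisfy $h=O(G)$ and $q=O(G^3/\varepsilon)$. So $\ln|\mathcal S_q|\le qG\le\ln M$, and Propositions 1 and 2 apply. $\square$

## Proof of Proposition 4

Let $D$ be Poisson with mean $d^2$. By the central limit theorem, there is an absolute constant $\gamma\in(0,1)$ such that, for all large integers $d$,
$$\Pr(D\ge d^2+2d)\,\Pr(D\le d^2-3d)\ge\gamma.\tag{5}$$
Set
$$L=\lceil8\gamma^{-2}\ln(M+1)\rceil,\qquad d=\big\lfloor\tfrac12\min\{\sqrt N,\,N/L\}\big\rfloor .$$
By taking $C$ large, we may assume that $d$ and $N$ exceed any absolute constant. Note that $d^2+2d+Ld\le N$.

### The Instance

There are $2L+1$ rounds. Round $j$ starts at time $B^j$, for a large number $B$. It consists of at most three consecutive phases of unit length, with constant arrival rates in each phase. A class with *last round* $j$ has service rate $B^{-j-1/2}$. The horizon is $B^{2L+3}$. In the table, $u$ ranges over $1,\dots,L$.

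| Round | Phase | Class | Mean arrivals | Last round | Price |
|---|---|---|---|---|---|
| $u$ | 1 | filler | $4N$ | $u$ | $1$ |
| $u$ | 2 | premium | $d^2$ | $u$ | $2$ |
| $u$ | 3 | long | $4N$ | $L+u$ | $L$ |
| $L+1$ | 1 | test $u$, for all $u$ at once | $2d$ each | $L+u$ | $u-\frac12$ |
| $L+1$ | 2 | closing | $4N$ | $2L+1$ | $L+1$ |
| $L+1+u$ | 1 | bonus | $d$ | $2L+1$ | $L+2-u$ |
| $L+1+u$ | 2 | closing | $4N$ | $2L+1$ | $L+1-u$ |

Since $L\le N/(2d)$, we have $K=6L+1\le N$ and $\Lambda\le17NL\le N^2$.

Draw a service time for every arrival. Let $\mathcal E$ be the event that every task, if accepted, would stay until the end of its last round and leave before the next round (or the horizon). Then $\Pr(\mathcal E)\to1$ as $B\to\infty$.

Every quantity below is bounded by a multiple of one plus the number of arrivals. Neither this multiple nor the law of the number of arrivals depends on $B$. We therefore fix $B$ so large that the complement of $\mathcal E$ changes each of Eqs. 8 and 9 by at most 1, for all policies.

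### Reward of an Arbitrary Policy

Consider round $u\le L$. Let $y_u$ be the number of free servers after phase 1, and let $D_u$ be the number of premium arrivals. These two variables are independent. Let $a_u$ and $x_u$ be the numbers of premium and long tasks accepted in that round. Let $z_u$ be the number of tasks of test class $u$ accepted. Let $P_u$ be the number of bonus arrivals in round $L+1+u$.

On $\mathcal E$ we have $a_u\le D_u$ and $a_u+x_u\le y_u$. Round $u$ accepts $N-\sum_{v<u}x_v-y_u$ fillers. So the first $L$ rounds earn
$$NL+\sum_u(2a_u-y_u+ux_u).$$
The test phase earns $\sum_u(u-\frac12)z_u$.

After the test phase, each server can take at most one more task. A free server earns at most $L+1$. Each of the $x_u+z_u$ servers whose task has last round $L+u$ earns at most $L+1-u$, plus 1 if it takes a bonus task in round $L+1+u$. Hence the total reward is at most
$$N(2L+1)+\sum_u\Big[2a_u-y_u-\frac{z_u}2+\min\{x_u+z_u,P_u\}\Big].\tag{6}$$
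Equality holds if each closing phase has at least $N$ arrivals and the policy accepts every closing and bonus task that it can. Replacing $P_u$ by $d$ changes the expectation of each bracket by at most $\sqrt d$.

Define
$$\operatorname{clip}(w)=\min\{w_+,d\},\qquad\varphi(w)=-|w|+\tfrac12\operatorname{clip}(w),\qquad z_u^*=d-\operatorname{clip}(y_u-D_u).$$
Dropping the index $u$, we claim that
$$2a-y-\frac z2+\min\{x+z,d\}\ \le\ D+\frac d2+\varphi(y-D)-\frac12|z-z^*|,\tag{7}$$
with equality when $a=\min\{y,D\}$ and $x=\operatorname{clip}(y-D)$.

These choices maximise the left side for fixed $y$, $D$ and $z$. Indeed, lowering $a$ by one costs 2 and permits a gain of at most 1 through $x$, while raising $x$ beyond $d$ gains nothing. Equality then follows by applying $2\min\{v,w\}=v+w-|v-w|$ to both minima.

Put $\Phi(y)=\mathbb E\varphi(y-D)$, and let $\Phi^*=\Phi(y^*)$ be its maximum over integers $y\ge0$. We have $\Phi(d^2)\ge-d$ and $\Phi(y)\le-|y-d^2|+d/2$. Hence $\Phi^*-\Phi(y)\ge d/2$ whenever $|y-d^2|>2d$. In particular, $y^*\le d^2+2d$.

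Let $V_0=N(2L+1)+L(d^2+d/2+\Phi^*)$. By Eqs. 6 and 7, every policy satisfies
$$V^\pi\le V_0+L\sqrt d+1-\sum_u\mathbb E\Big[\Phi^*-\Phi(y_u)+\tfrac12|z_u-z_u^*|\Big].\tag{8}$$
Since $\Phi^*\le0$, this also shows that $V^*\le5NL$.

### Lower Bound for $V^*$

Consider the policy that leaves $y^*$ servers free after each filler phase. It then accepts $\min\{y^*,D_u\}$ premium tasks and $\operatorname{clip}(y^*-D_u)$ long tasks. It accepts up to $z_u^*$ tasks of test class $u$, and afterwards everything that it can. There are enough servers because $d^2+2d+Ld\le N$.

The expected shortfall in each test class is at most $\sqrt{2d}$. A phase with mean $4N$ has fewer than $N$ arrivals with probability at most $e^{-N}$, and for large $N$ such events cost at most 1 in total. The equality cases of Eqs. 6 and 7 give
$$V^*\ge V_0-2L\sqrt d-2.\tag{9}$$

### Policies with $M$ States

Let $\xi_u=\mathbf 1\{D_u>d^2\}-\Pr(D_u>d^2)$. Since $|\xi_u|\le1$,
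$$|z_u-z_u^*|\ge\xi_uz_u^*-\xi_uz_u.$$

Given $y_u=y$, both $\xi_u$ and $z_u^*$ are nondecreasing functions of $D_u$. With $D'$ an independent copy of $D$,
$$\mathbb E[\xi_uz_u^*\mid y_u=y]=\tfrac12\mathbb E\big[(\xi(D)-\xi(D'))(z^*(D)-z^*(D'))\big]\ge0 .$$
Suppose $|y-d^2|\le2d$. Then $z^*=d$ when $D\ge d^2+2d$, and $z^*=0$ when $D\le d^2-3d$. By Eq. 5, the expectation is at least $\gamma d$. For all other $y$, we have $\Phi^*-\Phi(y)\ge d/2$. Thus
$$\mathbb E\big[\Phi^*-\Phi(y_u)+\tfrac12\xi_uz_u^*\big]\ge\gamma d/2.\tag{10}$$

Now let $\pi$ be an $M$-state policy. At a time $t$ in the test phase, its acceptance probabilities for the test classes form a vector $\alpha(t)\in[0,1]^L$. This vector belongs to a deterministic list of at most $M+1$ vectors: one for each rule, and the zero vector for a full system.

The $\xi_u$ are independent and centred, and each ranges over an interval of length 1. By Hoeffding's lemma, $\mathbb Ee^{\theta\langle\xi,\alpha\rangle}\le e^{\theta^2L/8}$ for each fixed $\alpha\in[0,1]^L$. So the expected maximum of $\langle\xi,\alpha\rangle$ over the list is at most $\sqrt{L\ln(M+1)/2}$.

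The vector $\xi$ is determined before the test phase, and $z_u$ grows with intensity $2d\,\alpha_u(t)$. Integrating over the phase gives
$$\sum_u\mathbb E[\xi_uz_u]=2d\int\mathbb E\langle\xi,\alpha(t)\rangle\,dt\le d\sqrt{2L\ln(M+1)}\le\gamma dL/2.\tag{11}$$

Combining Eqs. 8–11, for large $d$ we obtain
$$V^*-V^\pi\ge\gamma dL/4-3L\sqrt d-3\ge\gamma dL/8 .$$
Since $V^*\le5NL$, the loss is at least $\gamma d/(40N)$. Finally, $d\ge\frac14\min\{\sqrt N,N/L\}$ and $L=O(\ln M)$. $\square$

## Proof of Proposition 5

Let $N$ be the larger of $\lceil2\ln M\rceil$ and a large absolute constant. Below, $c_1,c_2,\dots$ are positive absolute constants. Put $\mu_j=1+j/N$ for $j=1,\dots,N$. We record states by the number of tasks at each rate, since optimal values depend on nothing else. Write $s(\mathbf n)$ for the total service rate of $\mathbf n$.

Let $X=(X_1,\dots,X_N)$ have independent Poisson coordinates of mean 1. The event $|X|=N-1$ has probability at least $c_1N^{-1/2}$, and on it $s(X)=\sum_jX_j\mu_j$ takes at most $N^2$ values. So for some $s_0$, the family
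$$\mathcal A=\{\mathbf n\in\mathbb Z_{\ge0}^N:\ |\mathbf n|=N-1,\ s(\mathbf n)=s_0\}$$
satisfies $\Pr(X\in\mathcal A)\ge c_1N^{-5/2}$. Each single value of $X$ has probability at most $e^{-N}$. Set $w=e^{-(s_0+1)/N}\in[e^{-2},1]$.

### The Instance

Tasks arrive in four bursts, each of length $\eta$, and the horizon is 2. Each price is the listed reward divided by the completion probability at the start of its burst.

| Burst | Gap before it | Service rates | Mean arrivals | Reward |
|---|---|---|---|---|
| load | $0$ | $\mu_1,\dots,\mu_N$ | $1$ each | $N^3$ |
| test | $0$ | $\mu_1,\dots,\mu_N$ | $\rho/N$ each | uniform on $[0,3]$ |
| option | $\tau$ | $1$ | $1$ | $w$ |
| probe | $1/N$ | $1$ | $\lambda$ | $1/\lambda$ |

The vector of load arrivals is $X$. The parameters $\tau$ and $\rho$ are fixed below. We write $o(1)$ for errors that vanish as $\eta\to0$ and then $\lambda\to0$. In this limit no task completes during a burst. We have $K=2N+2$ and $\Lambda\le N+3$.

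### Separating the Opportunity Costs

We first compute limiting values. The probe is worth 1 if a server is free, and 0 otherwise. So just after the option burst, a full state with total rate $s$ has value $1-e^{-s/N}$, and every other state has value 1.

Let $P$ be Poisson with mean 1. Just before the option burst, a state with $f$ free servers and total rate $s$ has value
$$V_2(f,s)=\begin{cases}1-e^{-s/N},&f=0,\\[1mm] 1+w\,\mathbb E\min\{P,f-1\}+\Pr(P\ge f)\big(w-e^{-(s+f)/N}\big)_+,&f\ge1.\end{cases}$$
This is because only filling the last server has a cost. These values lie in $[0,2]$.

During the gap $\tau$, two or more tasks complete with probability $O(\tau^2N^2)$. With $f=N-|\mathbf n|$ and $s=s(\mathbf n)$, the value just after the test burst is therefore
$$V_1(\mathbf n)=(1-\tau s)V_2(f,s)+\tau\sum_jn_j\mu_jV_2(f+1,s-\mu_j)+O(\tau^2N^2).$$

Let $\mathbf n\in\mathcal A$. The positive part in $V_2(2,s_0-\mu_j)$ vanishes because $\mu_j\ge1$. So $V_1$ is constant on $\mathcal A$ up to $O(\tau^2N^2)$. For the state $\mathbf n+\mathbf e_u$ we use
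$$V_2(1,s_0+\mu_u-\mu_j)=1+(1-e^{-1})\,w\,\big(1-e^{-(u-j)/N^2}\big)_+ .$$
Hence the limiting opportunity cost $\Delta_{\mathbf n}(u)=V_1(\mathbf n)-V_1(\mathbf n+\mathbf e_u)\in[0,2]$ satisfies
$$\Delta_{\mathbf n}(u)=\beta(u)-\tau(1-e^{-1})\,w\sum_{j<u}n_j\mu_j\big(1-e^{-(u-j)/N^2}\big)+O(\tau^2N^2),$$
where $\beta(u)$ does not depend on $\mathbf n\in\mathcal A$.

Take distinct $\mathbf n,\mathbf n'\in\mathcal A$, and let $j$ be the first coordinate in which they differ. Their totals agree, so $j<N$. For $u=j+1$, the two sums differ in exactly one term. Thus
$$|\Delta_{\mathbf n}(u)-\Delta_{\mathbf n'}(u)|\ge\frac{\tau}{30N^2}-O(\tau^2N^2)\ge8\delta,\tag{12}$$
where we choose $\tau=c_2N^{-4}$ and $\delta=c_3N^{-6}$ with $c_2$ and then $c_3$ small.

Set $\rho=\delta/2$. The test tasks offer expected total reward at most $3\delta/4$. So for small $\lambda$ and $\eta$, the true opportunity costs throughout the test burst are within $\delta$ of $\Delta_{\mathbf n}(u)$.

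### Policies with $M$ States

Consider an arrival that finds a free server, with reward $r$ and opportunity cost $\Delta$. If it is accepted with probability $\alpha$, define its *regret* to be
$$(r-\Delta)_+-\alpha(r-\Delta)\ge0.$$
Dynkin's formula, applied to the optimal value function, shows that $V^*-V^\pi$ is the expected sum of these regrets under $\pi$.

Fix a time $t$ in the test burst. Let $g(\alpha,\mathbf n)$ be the regret of rule $\alpha$ in state $\mathbf n$, averaged over the price and summed over the test classes.

Take $\mathbf n$, $\mathbf n'$ and $u$ as in Eq. 12. Consider the interval of length $4\delta$ centred midway between $\Delta_{\mathbf n}(u)$ and $\Delta_{\mathbf n'}(u)$. Each reward in it is at least $\delta$ above one true opportunity cost and at least $\delta$ below the other. For any acceptance probability, the two regrets then sum to at least $\delta$. The reward has density at least $1/3$ on this interval, so
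$$g(\alpha,\mathbf n)+g(\alpha,\mathbf n')\ge\delta^2 .$$
Each rule therefore has $g<\delta^2/2$ in at most one state of $\mathcal A$. For an $M$-state policy $\pi$, call these at most $M$ states *exceptional at time $t$*.

Suppose first that $V^*-V^\pi\le1$. We have $V^*\ge N^3\,\mathbb E\min\{|X|,N\}-o(1)$, and the last three bursts offer expected reward at most 3. Hence $\pi$ accepts fewer than $\min\{|X|,N\}$ load tasks with probability at most $4N^{-3}+o(1)$.

So at each time $t$ in the test burst, the state equals $X$, lies in $\mathcal A$ and is not exceptional with probability at least
$$c_1N^{-5/2}-4N^{-3}-\rho-Me^{-N}-o(1)\ \ge\ c_4N^{-5/2}.$$
Integrating over the test burst gives
$$V^*-V^\pi\ \ge\ \frac\rho N\cdot c_4N^{-5/2}\cdot\frac{\delta^2}2\ \ge\ c_5N^{-22}.$$

Taking $c_5\le1$, the same bound holds when $V^*-V^\pi>1$. Since $V^*\le N^4+3$ and $N=O(\ln M)$, the loss is at least $c\,(\ln M)^{-26}$. $\square$
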